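# Limit Sets, Definability and Second-Order Arithmetic in Dynamic Epistemic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what iterated product update can produce in the limit, and what a logic of its limit sets can express. The setting is the Stone space of S5 with at least two agents and a finite, non-empty set of atoms. Action models may have modal preconditions and may have postconditions. Up to one encoding and one decoding update, the pointwise limits of iterated updates are exactly the maps of Baire class one, and their limit sets admit a similar characterization. With finite action models, the Kleene star defines exactly the arithmetical subsets of the space, and the limit set operator proposed by Klein and Rendsvig defines exactly the analytical subsets. Both correspondences hold level by level. If countable action models with finitely many preconditions are allowed, one obtains the Borel sets of finite rank and the projective sets. For finite action models, validity in the logic of limit sets is equivalent to true second-order arithmetic. This holds already for public announcements, if the number of atoms is not bounded.

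## 1 Introduction

An action model describes an epistemic event, and product update computes its effect on a Kripke model. Repeating the event yields a sequence of models. Klein and Rendsvig [11] showed that such sequences are orbits of a topological dynamical system: pointed models modulo modal equivalence form a compact space, on which the *clean maps* induced by action models are continuous. Every orbit therefore has a non-empty limit set $\omega_f(x)$.

Their paper ends with two questions. The first is which limit behavior can occur. The second, raised also by van Benthem [4], is how to reason about it. For this they propose an operator $[\omega_f]$, which says that a formula holds throughout the limit set. They also suggest that the Kleene star does not capture the long-run dynamics.

The closest earlier results are lower bounds. Action models can emulate Turing machines [6,12], even weak action models make planning undecidable [1], and satisfiability for iterated announcements is $\Sigma^1_1$-complete [13]. These results use specially prepared models. They do not say what iteration can do to an arbitrary given model, or which properties of that model it can detect.

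We give exact answers for multi-agent S5 with finitely many atoms and with postconditions.

1. *Limits.* Up to an encoding and a decoding update, continuity is the only restriction on limit sets. In this sense one fixed finite action model realizes every map of Baire class one, and hence every continuous map (Theorem 1, Corollary 1).
2. *Definability.* With finite action models, the star captures the arithmetical hierarchy and the limit set operator captures the analytical hierarchy (Theorem 2). Two nested limit operators define a property that no formula with stars and common knowledge defines (Corollary 2).
3. *Validity.* With finite action models, the logic of limit sets is as hard as true second-order arithmetic. If any finite number of atoms may be used, public announcements suffice (Theorem 3).

Section 2 fixes the framework. Section 3 shows how a finite action model can read the whole theory of an unknown model and replace that model by another, with no additional atoms or agents. Sections 4, 5 and 6 prove the three results. Section 7 discusses the assumptions. Further related work is cited where it is used.

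*Remark 1.* We assume standard facts from modal logic [5] and effective descriptive set theory [14,16]. The emulation lemma of [11] is not used.

## 2 Modal Spaces, Clean Maps and the Limit Set Operator

Fix agents $I=\{1,\dots,m\}$ with $m\ge2$. For a finite set $\Phi$ of atoms, $\mathcal L_\Phi$ is the modal language with operators $\Box_i$ and $\Diamond_i$. Its formulas are called **basic**. All Kripke models are countable, and their relations $\sim_i$ are equivalence relations. Worlds unreachable from the actual world are silently discarded.

The **modal space** $X_\Phi$ consists of the pointed models modulo modal equivalence. We identify a point with its theory. The clopen sets $U_\varphi=\{x:x\vDash\varphi\}$ generate the **Stone topology**, which is compact and metrizable. We fix a non-empty $\Phi$ and write $X=X_\Phi$.

A **$k$-type** is a class of points that agree on all formulas of modal depth at most $k$. There are finitely many $k$-types, and defining formulas for them can be computed from $k$.

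It is convenient to let an update change the set of atoms.

**Definition 1.** An **action model from $\Phi$ to $\Psi$** is a countable set of actions with equivalence relations $\sim_i$, preconditions $pre(\sigma)\in\mathcal L_\Phi$, postconditions $post(\sigma)\subseteq\Psi$, and a set $\Gamma$ of designated actions. There must be only finitely many preconditions up to equivalence, and each pointed model must satisfy the precondition of exactly one member of $\Gamma$.

The **product update** of a model has as worlds the pairs $(w,\sigma)$ with $w\vDash pre(\sigma)$, related componentwise. The atoms true at $(w,\sigma)$ are those in $post(\sigma)$. The new actual world pairs the old one with the applicable designated action. The induced map $X_\Phi\to X_\Psi$ is called **clean**. It is **finite** if the action model can be chosen finite.

Given a finite partition by formulas, one may **split** each action into copies, one for each cell, related as the originals are. This does not change the update. Splitting by valuations lets us use actions that leave some atoms unchanged. So for $\Phi=\Psi$ we have exactly the clean maps of [11] given by S5 action models.

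The following facts are standard, cf. [3,8].

**Lemma 1.** *For every clean $f$ there is a translation $\varphi\mapsto\varphi^f$ such that $f(x)\vDash\varphi$ iff $x\vDash\varphi^f$. It is computable if $f$ is finite. Clean maps are closed under composition and under the construction "if the actual world satisfies $\psi$ then $f$, else $g$". So are finite clean maps.*

*Proof.* Let $p^\sigma$ be $\top$ if $p\in post(\sigma)$ and $\bot$ otherwise. Let $(\cdot)^\sigma$ commute with the connectives, and put
$$(\Diamond_i\varphi)^\sigma=\bigvee_{\tau\sim_i\sigma}\Diamond_i(pre(\tau)\wedge\varphi^\tau),\qquad \varphi^f=\bigvee_{\sigma\in\Gamma}(pre(\sigma)\wedge\varphi^\sigma).$$
The disjuncts have bounded depth, so they are finite in number up to equivalence. By induction, a world $(w,\sigma)$ satisfies $\varphi$ iff $w\vDash\varphi^\sigma$.

For composition, use pairs $(\sigma,\tau)$ with precondition $pre(\sigma)\wedge pre(\tau)^\sigma$ and postcondition $post(\tau)$. Relations and designation are componentwise. For cases, take the disjoint union of the two action models and split by $\psi$. Designate the $\psi$-copies of the designated actions of $f$ and the $\neg\psi$-copies of those of $g$. ∎

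In particular, clean maps are well defined and continuous. The **limit set** $\omega_f(x)$ is the set of cluster points of the sequence $(f^n(x))_n$. We use two consequences of compactness throughout. A sequence has a cluster point in $U_\varphi$ iff it visits $U_\varphi$ infinitely often. If $h$ is continuous, the cluster points of $(h(z_n))_n$ are exactly the images of the cluster points of $(z_n)_n$.

**Definition 2.** With $\varphi$ basic and $f:X\to X$ clean, **dynamic formulas** are given by
$$\chi::=\varphi\mid\neg\chi\mid\chi\wedge\chi\mid\langle f\rangle\chi\mid\langle f^*\rangle\chi\mid\langle\omega_f\rangle\chi .$$
The last three hold at $x$ iff $\chi$ holds, respectively, at $f(x)$, at some $f^n(x)$ with $n\ge0$, and at some $y\in\omega_f(x)$. Square brackets denote the duals.

The language $\mathcal L^*$ omits $\langle\omega_f\rangle$, and $\mathcal L^\omega$ omits $\langle f^*\rangle$. The **rank** of a formula is its nesting depth of stars and limit operators. A formula is **finitary** if all its maps are given by finite action models.

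Enumerating the basic formulas makes $X$ a $\Pi^0_1$ subset of $2^{\mathbb N}$. The classes $\Sigma^0_k,\Pi^0_k$ and $\Sigma^1_k,\Pi^1_k$ on $X$ are the traces of those on $2^{\mathbb N}$. Their members are the **arithmetical** and the **analytical** sets. Allowing a parameter $\alpha\in2^{\mathbb N}$ gives the **boldface** classes, whose members are the Borel sets of finite rank and the projective sets.

## 3 Programming with Clean Maps

Product update cannot attach a private tape to each world, since copies of indistinguishable worlds made by the same action remain indistinguishable. We therefore multiply the whole model by one common memory. This needs auxiliary atoms, so we first show that these come for free.

**Proposition 1.** *For every finite $\Psi$ there are finite clean maps $\mathrm{enc}:X_\Psi\to X$ and $\mathrm{dec}:X\to X_\Psi$ with $\mathrm{dec}\circ\mathrm{enc}=\mathrm{id}$.*

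*Proof.* The idea is additive secret sharing. The agents hold shares of the valuation, and each share is displayed as the length of a path.

Fix $p\in\Phi$. The map $\mathrm{enc}$ makes all other atoms false. Number the valuations of $\Psi$ by $1,\dots,q$. The action model has two kinds of actions.

- The *main actions* are the tuples $g\in\{1,\dots,q\}^m$. The precondition of $g$ says that the number of the valuation is $g_1+\dots+g_m$ modulo $q$. Each main action makes $p$ true. Put $g\sim_ig'$ iff $g_i=g'_i$, and designate the tuples with $g_2=\dots=g_m=q$.
- For each agent $i$ and each $k\in\{1,\dots,q\}$ there is a *tail* of actions $c_k,\dots,c_1,c_0$ with precondition $\top$. The action $c_k$ joins the $i$-class $\{g:g_i=k\}$. Consecutive actions are linked alternately by a fixed agent $j\ne i$ and by $i$, beginning with $j$. Within the tail, only $c_0$ makes $p$ true.

There are no other links. Define
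$$\rho_0=p\wedge\bigvee_i\Box_ip,\qquad \rho_{k+1}=\neg p\wedge\bigvee_i\Diamond_i\rho_k .$$
A main world $(w,g)$ satisfies $p$ and has a $\neg p$-world in each of its classes, so it satisfies no $\rho_k$. The worlds $(w,c_0)$ satisfy $\rho_0$ and no other $\rho_k$. For $r\ge1$, induction on $k$ shows that $(w,c_r)\vDash\rho_k$ iff $r\le k$.

Hence $g_i$ is the least $k$ with $(w,g)\vDash\Diamond_i\rho_k$. So for each $a\in\Psi$ there is a formula $\delta_a$ that holds at a main world $(w,g)$ iff $a$ holds at $w$.

Let $\mathrm{dec}$ have one action for each assignment of truth values to $p$ and the $\delta_a$, with that assignment as its precondition. The action makes $a$ true iff it assigns truth to $\delta_a$. All actions are designated, and two are indistinguishable, for every agent, iff they agree on $p$.

After $\mathrm{enc}$ and $\mathrm{dec}$, only main worlds are reachable, and $(w,g)$ carries the valuation of $w$. The projection $(w,g)\mapsto w$ is a bisimulation. Indeed, if $w\sim_iw'$, we can keep $g_i$ and adjust another coordinate to obtain a tuple executable at $w'$. ∎

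For clean $g:X_\Psi\to X_\Psi$, put $\hat g=\mathrm{enc}\circ g\circ\mathrm{dec}$. Then
$$\hat g\circ\mathrm{enc}=\mathrm{enc}\circ g,\qquad\text{and hence}\qquad\omega_{\hat g}(\mathrm{enc}(z))=\mathrm{enc}[\omega_g(z)].\tag{1}$$

**Memory.** Let $\Psi$ extend $\Phi$ by finitely many auxiliary atoms. A **memory** is a pointed model $N$ over the auxiliary atoms. We call its worlds *nodes*. Its actual node is the *root*, marked by an atom $\mathsf{root}$.

The product $M\times N$ has componentwise relations. It takes its $\Phi$-atoms from $M$ and its auxiliary atoms from $N$. By reflexivity, each projection is a bisimulation for the corresponding atoms. Reading $N$ as an action model shows that $x\mapsto x\times N$ is clean, and finite if $N$ is finite.

We use three kinds of finite clean maps.

- The **assignment** $q:=\psi$ has two designated actions, with preconditions $\psi$ and $\neg\psi$, which make $q$ true and false respectively. No agent distinguishes them. Simultaneous assignments are defined likewise.
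- The **deletion** $\mathrm{del}(\psi)$ has two designated actions, with preconditions $\psi$ and $\neg\psi$, which change no atoms. Every agent distinguishes them. If $\psi$ is false at the actual world, this removes the $\psi$-worlds.
- The **addition** $\mathrm{add}_i(\psi,V)$ has a designated action with precondition $\top$ and no effect. A second action has precondition $\psi$ and makes $V$ the set of true auxiliary atoms. Only agent $i$ confuses the two.

If only auxiliary atoms are mentioned, these maps act on $M\times N$ by acting on $N$. If $\psi$ holds at exactly one node, then $\mathrm{add}_i(\psi,V)$ puts one new node into the $i$-class of that node. The new node is alone in its other classes. If $\psi$ holds nowhere, nothing happens.

**Programs.** A **program** is a finite flowchart. Each line applies a finite clean map or tests a basic formula at the actual world, and then passes control to a line. Every line except the start line gets an auxiliary *line atom*. The formula $\mathsf{start}$ says that no line atom is true.

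By Lemma 1, a single finite clean map reads the current line at the actual world, executes it, and reassigns the line atoms everywhere to name the next line. We identify the program with this map. Running a program thus means iterating one action model.

Our memories consist of finitely many stacks and trees. These share only the root, and each has its own copies of the atoms named below. The relations are the equivalence relations generated by the stated links.

**Stacks.** A stack holding a finite or infinite binary string $c_1c_2\dots$ is a path
$$\text{root}=v_0\sim_1u_1\sim_2v_1\sim_1u_2\sim_2v_2\cdots$$
with one pair $u_j,v_j$ for each bit. The atom $\mathsf u$ marks the $u_j$. The atom $\mathsf v$ marks the $v_j$, including the root. The atom $\mathsf b$ marks those $v_j$ with $j\geq1$ and $c_j=1$. Put
$$\mathrm{next}(\psi)=\Diamond_1(\mathsf u\wedge\Diamond_2(\mathsf v\wedge\psi)),\qquad\mathrm{prev}(\psi)=\Diamond_2(\mathsf u\wedge\Diamond_1(\mathsf v\wedge\psi)).$$
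At $v_j$, these say that $v_{j+1}$, respectively $v_{j-1}$, exists and satisfies $\psi$. So $\Diamond_1\mathsf u$ tests whether the stack is non-empty, and $\mathrm{next}(\mathsf b)$ tests its top bit.

A bit $c$, read as $\bot$ or $\top$, is pushed by
$$\mathrm{add}_1(\mathsf v\wedge\neg\Diamond_1\mathsf u,\{\mathsf u\});\quad \mathrm{add}_2(\mathsf u\wedge\neg\Diamond_2\mathsf v,\{\mathsf v\});\quad \mathsf b:=\mathsf v\wedge\mathrm{prev}(\mathsf b\vee(\mathsf{root}\wedge c)).$$
A non-empty stack is popped by
$$\mathsf b:=\mathsf v\wedge\neg\mathsf{root}\wedge\mathrm{next}(\mathsf b);\quad\mathrm{del}(\mathsf v\wedge\neg\Diamond_1\mathsf u);\quad\mathrm{del}(\mathsf u\wedge\neg\Diamond_2\mathsf v).$$
On an infinite stack the additions and deletions do nothing, as required.

Two stacks simulate a Turing tape. An infinite stack serves as an oracle: to read a bit, move the preceding bits to a spare stack and then move them back. So programs can run any Turing machine whose inputs and oracles are on stacks.

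**Trees.** In an **alternating tree**, each non-root node is linked to its parent by one agent. If the parent is not the root, this agent differs from the one linking the parent to the grandparent.

**Lemma 2.** *Every satisfiable basic formula holds at the root of a finite alternating tree with a suitable valuation.*

*Proof.* Let the formula have depth $k$ and hold at $w_0$ in a finite model. Take as nodes the paths $w_0\sim_{i_1}w_1\cdots\sim_{i_h}w_h$ with $h\le k$ and $i_j\ne i_{j+1}$. Give each node the valuation of its last world. For a node of height less than $k$, the last worlds of the nodes in its $i$-class form exactly the $i$-class of its own last world. By induction on $r$, a node of height at most $k-r$ is therefore $r$-bisimilar to its last world. ∎

A tree in memory has a *cursor*, marked $\mathsf{cur}$. The atom $\mathsf{node}$ marks its non-root nodes, and $\mathsf{path}$ marks the nodes from the root to the cursor, inclusive. It also has a label atom $p'$ for each $p\in\Phi$. The *trivial* tree consists of the unlabelled root. We use the following operations.

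- $\mathrm{down}_i$ creates a child of the cursor and moves there. It consists of $\mathrm{add}_i(\mathsf{cur},\{\mathsf{node},\mathsf{path},\mathsf{new}\})$, then $\mathsf{cur}:=\mathsf{new}$, then $\mathsf{new}:=\bot$. We use it only when the cursor is not linked to its parent by $i$.
- $\mathrm{up}$ consists of the simultaneous assignments $\mathsf{cur}:=\mathsf{path}\wedge\neg\mathsf{cur}\wedge\bigvee_i\Diamond_i\mathsf{cur}$ and $\mathsf{path}:=\mathsf{path}\wedge\neg\mathsf{cur}$. By alternation, the parent is the only other path node sharing a class with the cursor. So this moves a non-root cursor to its parent.
- The assignment $p':=p'\vee\mathsf{cur}$ labels the cursor.
- With the cursor at the root, $\mathrm{del}(\mathsf{node})$ followed by $p':=\bot$ for all $p$ makes the tree trivial.

By a depth-first traversal, a program can build any finite labelled alternating tree from its code. The next proposition shows that it can also read the model it is running on.

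**Proposition 2.** *There is a subprogram which, for every $x\in X$, decides at $x\times N$ whether $x\vDash\varphi$, given a code of $\varphi\in\mathcal L_\Phi$ on a stack. It uses only its own stacks and tree, which it clears afterwards, and it ends in a point of the form $x\times N'$.*

*Proof.* Call a formula *normal* if it is a conjunction of literals and formulas $\pm\Diamond_i\chi'$, where each $\chi'$ is normal and has no conjunct beginning with $\pm\Diamond_i$ for the same $i$.

Every basic formula is effectively equivalent to a disjunction of normal formulas, cf. [9]. This follows by induction, using disjunctive normal form, the distribution of $\Diamond_i$ over disjunction, and the S5 equivalence
$$\Diamond_i(\psi\wedge\pm\Diamond_i\theta)\leftrightarrow\Diamond_i\psi\wedge\pm\Diamond_i\theta .$$
It thus suffices to evaluate a normal $\chi$.

Let $M$ be a model of $x$. We use an initially trivial tree and one more atom $\mathsf{val}$, whose value may depend on both coordinates of $M\times N$. The procedure $\mathrm{Eval}(\chi)$ is as follows.

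1. Assign $\mathsf{val}:=\mathsf{val}\vee\mathsf{cur}$.
2. For each literal $\ell$ of $\chi$, assign $\mathsf{val}:=\mathsf{val}\wedge(\mathsf{cur}\to\ell)$.
3. For each conjunct $\pm\Diamond_i\chi'$, perform $\mathrm{down}_i$, $\mathrm{Eval}(\chi')$ and $\mathrm{up}$, followed by
$$\mathsf{val}:=\mathsf{val}\wedge\big(\mathsf{cur}\to\pm\Diamond_i(\mathsf{node}\wedge\neg\mathsf{path}\wedge\mathsf{val})\big);\quad\mathrm{del}(\mathsf{node}\wedge\neg\mathsf{path}).$$

Only finitely many different instructions occur, and the recursion is managed on stacks. Normality makes each use of $\mathrm{down}_i$ legitimate. No addition or deletion mentions $\mathsf{val}$ in its condition, so the model remains a product apart from this atom.

Suppose the procedure is called when the tree is a path ending in the cursor $u$. We claim that it restores the tree, leaves $\mathsf{val}$ unchanged at the other nodes of the path, and makes $\mathsf{val}$ true at $(w,u)$ iff $M,w\vDash\chi$.

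The proof is by induction on $\chi$. After $\mathrm{up}$ in step 3, the child $u'$ just visited is the only node satisfying $\mathsf{node}\wedge\neg\mathsf{path}$. By hypothesis, $\mathsf{val}$ holds at $(w',u')$ iff $M,w'\vDash\chi'$. Since $u\sim_iu'$, the displayed diamond holds at $(w,u)$ iff $M,w\vDash\Diamond_i\chi'$. The deletion then removes $u'$. This proves the claim.

To answer the query, run $\mathrm{Eval}(\chi)$ at the root, test $\mathsf{val}$ at the actual world, and assign $\mathsf{val}:=\bot$. ∎

A program started at $x\times N$ can therefore run any Turing machine with the theory $x$ as an additional oracle. An *initial memory* has prescribed strings on its input stacks, all other stacks empty, all trees trivial, and no line atom true.

## 4 Limit Sets of Clean Maps

Van Ditmarsch and Kooi [8] showed that a finite S5 model can be turned into any other by an action model built for that target. We need a single action model that computes the target from the input. The next theorem says exactly which dependencies are possible. It is similar in spirit to the description of the limit measures of cellular automata in [10].

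**Theorem 1.** *Let $K$ assign a non-empty closed set $K(x)\subseteq X$ to each $x\in X$. The following are equivalent.*

1. *There are clean maps $e,f,d:X\to X$ such that $K(x)=d[\omega_f(e(x))]$ for all $x$.*
2. *For every basic $\varphi$, the set $\{x:K(x)\cap U_\varphi\ne\emptyset\}$ is $G_\delta$.*

*The maps can all be chosen finite iff the relation $K(x)\cap U_\varphi\neq\emptyset$ is $\Pi^0_2$ in $(x,\varphi)$. In both cases, $f$ and $d$ can be taken to be fixed finite maps, depending only on $\Phi$ and $I$.*

*Proof.* Assume (1). Then $K(x)$ is the set of cluster points of $(d(f^n(e(x))))_n$. It meets $U_\varphi$ iff infinitely many of these points satisfy $\varphi$. By Lemma 1, this condition is $\Pi^0_2$ in a parameter coding the three translations. No parameter is needed if the maps are finite.

Assume (2). Then the relation is $\Pi^0_2$ in some parameter $\alpha$, which is absent in the effective case.

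*Step 1: computing a sequence with cluster set $K(x)$.* This is a version of a known argument from computable analysis, cf. [7]. Regard types as labelled by their depth $|t|$. Write $u\preceq t$ if $|u|\le|t|$ and $t$ implies $u$.

Let $S$ be the set of types that meet $K(x)$. It is closed under $\preceq$-predecessors, and each of its members has extensions in $S$ of every greater depth. Since $K(x)$ is closed, a point belongs to $K(x)$ iff all its types belong to $S$.

Membership in $S$ is $\Pi^0_2$. So we can compute from $x$ and $\alpha$ numbers $c(u,s)$, nondecreasing in $s$, which are unbounded in $s$ iff $u\in S$. Put
$$H=\{t:\ \text{for some }s,\ c(u,s)\ge|t|\text{ for all }u\preceq t\}.$$
Then $S\subseteq H$. If $u\notin S$, then $c(u,\cdot)$ has a finite bound, which also bounds the depth of all extensions of $u$ in $H$. Hence
$$u\text{ has infinitely many extensions in }H\iff u\in S.\tag{2}$$

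Enumerate the infinite set $H$ without repetitions as $t_0,t_1,\dots$, computably in $x$ and $\alpha$. By Lemma 2, a search finds a finite alternating tree $T_j$ of type $t_j$.

A point $y$ is a cluster point of $(T_j)_j$ iff each type $u$ of $y$ holds in infinitely many $T_j$. Only finitely many $t_j$ have depth less than $|u|$. By (2), the condition therefore says that every type of $y$ is in $S$. So the cluster set is $K(x)$.

*Step 2: displaying the sequence.* Let $N$ be an initial memory whose input stack holds an index for the algorithm of Step 1, followed by $\alpha$ if present. Let $g$ be a program that runs a universal machine on this input, with oracle $x$. It builds $T_0,T_1,\dots$ alternately in two trees, clearing a tree before reusing it. On completing a tree, it sets an atom $\mathsf{flag}$ everywhere to indicate that tree.

Let $\mathrm{out}:X_\Psi\to X$ select a tree according to $\mathsf{flag}$. For that tree, it assigns $p:=p'$ for all $p\in\Phi$, performs $\mathrm{del}(\neg\mathsf{root}\wedge\neg\mathsf{node})$, and forgets the auxiliary atoms. This is a finite clean map. If the selected tree is $T$, the result is $M\times T$ with the valuation of $T$, which is bisimilar to $T$.

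After an initial segment, the sequence $\mathrm{out}(g^n(x\times N))$ thus runs through $T_0,T_1,\dots$, repeating each a finite, positive number of times. Its cluster set is $K(x)$.

*Step 3: removing the auxiliary atoms.* Put $e(x)=\mathrm{enc}(x\times N)$, $f=\hat g$ and $d=\mathrm{out}\circ\mathrm{dec}$. By equation (1), $d(f^n(e(x)))=\mathrm{out}(g^n(x\times N))$. The maps $f$ and $d$ are finite and independent of $K$. The map $e$ is finite if $\alpha$ is absent. ∎

A map is of **Baire class one** if preimages of open sets are $F_\sigma$. The continuity theorem of [11] now has a converse in the limit.

**Corollary 1.** *A map $G:X\to X$ is of Baire class one iff there are clean maps $e,f,d$ with $d(f^n(e(x)))\to G(x)$ for every $x$. The maps $f$ and $d$ can be fixed and finite. If $G$ is computable, $e$ can be finite too.*

*Proof.* Apply Theorem 1 to $K(x)=\{G(x)\}$. Taking complements, condition (2) says that each $G^{-1}[U_\varphi]$ is $F_\sigma$. In a compact metric space, a sequence converges iff it has exactly one cluster point. ∎

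The decoder cannot be dropped. If $f^n(e(x))\to G(x)$ for all $x$ and $G$ is onto, then $f$ fixes every point. In that case $G=e$ is continuous.

## 5 Definability with Stars and Limit Sets

Klein and Rendsvig [11] used a binary counter to obtain an orbit with uncountably many limit points. We use the same device to turn the limit set operator into a quantifier over sets of natural numbers.

**Theorem 2.** *Let $A\subseteq X$ and $k\ge1$.*

1. *$A$ is defined by a finitary $\mathcal L^*$-formula of rank at most $k$ iff it is a Boolean combination of $\Sigma^0_k$ sets.*
2. *$A$ is defined by a finitary $\mathcal L^\omega$-formula of rank at most $1$ iff it is a Boolean combination of $\Pi^0_2$ sets.*
3. *$A$ is defined by a finitary $\mathcal L^\omega$-formula of rank at most $k+1$ iff it is a Boolean combination of $\Sigma^1_k$ sets.*

*If "finitary" is dropped, the same holds for the boldface classes. In particular, $\mathcal L^*$ defines exactly the Borel sets of finite rank, and $\mathcal L^\omega$ defines exactly the projective sets.*

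*Proof. Upper bounds.* For finite $f$, the map $(n,x)\mapsto f^n(x)$ is computable by Lemma 1. So $\langle f\rangle$ preserves each class in question, and formulas of rank $0$ are equivalent to basic formulas.

A star adds one number quantifier. It turns a basic formula into a $\Sigma^0_1$ set, and a Boolean combination of $\Sigma^0_k$ sets into a $\Sigma^0_{k+1}$ set.

For basic $\varphi$, the formula $\langle\omega_f\rangle\varphi$ says that $f^n(x)\vDash\varphi$ infinitely often, which is $\Pi^0_2$. The relation $y\in\omega_f(x)$ says this of every $\varphi\in y$, so it is also $\Pi^0_2$. Thus $\langle\omega_f\rangle$ turns arithmetical sets into $\Sigma^1_1$ sets, and Boolean combinations of $\Sigma^1_k$ sets into $\Sigma^1_{k+1}$ sets.

For arbitrary clean maps, relativize to a parameter coding their translations.

*Lower bounds.* It suffices to treat a single set $A$ of the relevant class. We find an initial memory $N$ and a dynamic formula $\chi$ over $\Psi$ such that $x\in A$ iff $x\times N\vDash\chi$.

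This is enough. Replace each map $g$ in $\chi$ by $\hat g$, and each maximal basic subformula $\varphi$ by $\varphi^{\mathrm{dec}}$. By equation (1), the resulting formula $\hat\chi$ holds at $\mathrm{enc}(z)$ iff $\chi$ holds at $z$. With $e(x)=\mathrm{enc}(x\times N)$, the formula $\langle e\rangle\hat\chi$ then defines $A$, and has the same rank as $\chi$. In the boldface case, the parameter is placed on a stack of $N$, and only $e$ is infinite.

*Stars.* If $A$ is $\Sigma^0_k$, then
$$x\in A\iff\exists n_1\forall n_2\cdots Qn_{k-1}\ R(x,n_1,\dots,n_{k-1}),$$
where $R$ is $\Sigma^0_1$ for odd $k$ and $\Pi^0_1$ for even $k$.

Store $n_j$ in unary on the $j$th stack, which is empty in $N$. Let $h_j$ push a $1$ onto that stack. By Proposition 2, there is a program $g$ that reaches a line $\mathsf{halt}$ iff $R$ holds (for odd $k$) or iff $R$ fails (for even $k$). Take
$$\chi=\langle h_1^*\rangle[h_2^*]\cdots\pm\langle g^*\rangle\mathsf{halt},$$
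with the negation present for even $k$. This has rank $k$.

*Limit operators.* Kleene's normal form with set quantifiers [16, Ch. 16] says that a $\Sigma^1_k$ set can be written as
$$x\in A\iff\exists\beta_1\forall\beta_2\cdots Q\beta_k\ R(x,\beta_1,\dots,\beta_k).$$
Here the $\beta_j$ range over $2^{\mathbb N}$, and $R$ is $\Pi^0_2$ for odd $k$ and $\Sigma^0_2$ for even $k$.

Let $h_j$ be a program that replaces the finite string on the $j$th stack by its successor in length-lexicographic order. It restores the rest of the memory, and only then returns to its start line.

Let $N'$ be an initial memory whose $j$th stack is empty. Its other input stacks may be infinite. Write $N'[s]$ for the result of placing $s$ on the $j$th stack. We claim that
$$\{z\in\omega_{h_j}(x\times N'):z\vDash\mathsf{start}\}=\{x\times N'[\beta]:\beta\in2^{\mathbb N}\}.\tag{3}$$

The orbit satisfies $\mathsf{start}$ exactly when it passes through the points $x\times N'[s]$, and it does so once for each finite string $s$. The left side of (3) is the cluster set of this subsequence.

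If $s$ and $s'$ have a common prefix of length $n$, then $x\times N'[s]$ and $x\times N'[s']$ are $n$-bisimilar. So $s\mapsto x\times N'[s]$ is continuous on the compact space of finite and infinite strings. In that space, the cluster points of an enumeration of the finite strings are exactly the infinite strings. This proves (3).

By (3), we may translate $\exists\beta_j$ as $\langle\omega_{h_j}\rangle(\mathsf{start}\wedge\cdots)$ and $\forall\beta_j$ as $[\omega_{h_j}](\mathsf{start}\to\cdots)$.

It remains to express a $\Pi^0_2$ relation $\forall n\,R'(n)$, with $R'$ in $\Sigma^0_1$. Let a program $g$ try to verify $R'(0),R'(1),\dots$ in turn, visiting a line $\mathsf{signal}$ after each success. Then $\langle\omega_g\rangle\mathsf{signal}$ expresses the relation, and negation gives the $\Sigma^0_2$ case. The total rank is $k+1$. Without the set quantifiers, the same argument proves part 2. ∎

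For $k=1$, the proof shows that the open subsets of $X$ are exactly those defined by formulas $\langle e\rangle\langle f^*\rangle\varphi$ with $\varphi$ basic. So the open sets are precisely the properties that iterating an update can confirm in finite time.

In Definition 2, knowledge operators occur only within basic formulas. The usual language with iteration is more liberal. Let $\mathcal L^*_C$ allow arbitrary nesting of the connectives, $\Box_i$, common knowledge, $\langle f\rangle$ and $\langle f^*\rangle$. Here $f$ ranges over finite action models as in Definition 1, and formulas are interpreted on pointed Kripke models.

**Proposition 3.** *A class of pointed S5 models closed under modal equivalence is definable in $\mathcal L^*_C$ iff it is arithmetical as a subset of $X$.*

*Proof.* One direction follows from Theorem 2. For the other, we build a model of $x$ uniformly in $x$.

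Given $y\in X$ and $\Diamond_i\psi\in y$, run through all basic formulas $\theta_0,\theta_1,\dots$. Put $\psi_0=\psi$. Let $\psi_{n+1}$ be $\psi_n\wedge\theta_n$ if $\Diamond_i(\psi_n\wedge\theta_n)\in y$, and $\psi_n\wedge\neg\theta_n$ otherwise. Then $\Diamond_i\psi_n\in y$ for all $n$. So these choices determine a theory, computable from $y$, which contains $\psi$ and is a canonical $i$-successor of $y$.

Close $\{x\}$ under these operations, indexing worlds by finite sequences of pairs $(i,\psi)$. Relate two worlds by $\sim_i$ if their theories contain the same $\Box_i$-formulas, and let each world take its atoms from its theory. By the usual truth lemma, each world of the resulting model $M_x$ satisfies its theory.

In an iterated update of $M_x$, the worlds are tuples $(w,\sigma_1,\dots,\sigma_n)$. By Lemma 1, their existence and valuation are computable from $x$, and the relations are $\Pi^0_1$ in $x$. This holds uniformly in the sequence of action models.

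Each operator of $\mathcal L^*_C$ quantifies only over worlds, finite paths or numbers of iterations. By induction, the truth of a fixed formula in these models is arithmetical, uniformly in $x$, the world and the sequence of updates. If the formula is invariant under modal equivalence, its truth at $x$ is its truth in $M_x$. ∎

We can now confirm, in a precise form, the suggestion of [11] about the Kleene star.

**Corollary 2.** *The rank hierarchies of $\mathcal L^*$ and $\mathcal L^\omega$ are strict. Some finitary $\mathcal L^\omega$-formula of rank $2$ is equivalent to no formula of $\mathcal L^*_C$.*

*Proof.* Let $x_0$ be the theory of a one-world model. The map $\beta\mapsto\mathrm{enc}(x_0\times N[\beta])$ is a computable injection of $2^{\mathbb N}$ into $X$. By compactness, its image is $\Pi^0_1$ and its inverse is computable on that image. So the hierarchy theorems for $2^{\mathbb N}$ transfer to $X$. In particular, $X$ has a $\Sigma^1_1$ subset that is not arithmetical. Apply Theorem 2 and Proposition 3. ∎

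## 6 Validity in the Logic of Limit Sets

A formula is **valid** if it holds at every point of the modal space. **True second-order arithmetic** is the theory of $(\mathbb N,\mathcal P(\mathbb N),+,\cdot,\in)$.

A **public announcement** is a map $\mathrm{del}(\neg\varphi)$, which announces whether $\varphi$ holds. It changes no atoms. In the argument below, the announced formula is always true at the actual world.

**Theorem 3.** *Each of the following problems is many-one equivalent to true second-order arithmetic.*

1. *Validity of finitary $\mathcal L^\omega$-formulas, for any fixed finite $\Phi\neq\emptyset$.*
2. *Validity of $\mathcal L^\omega$-formulas all of whose maps are public announcements, with the finite set $\Phi$ given as part of the input.*

*Proof.* Both translations in the proof of Theorem 2 are effective, and the one into arithmetic is uniform in $\Phi$. This gives both upper bounds. A sentence of second-order arithmetic defines either $X$ or $\emptyset$, which gives the lower bound in part 1. The lower bound in part 2 takes four steps.

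*Step 1: a monadic theory.* Consider sentences with variables for subsets of $\mathbb N$ and the atomic formulas
$$1\in B,\qquad kB\subseteq C\quad(k=1,2,3),$$
where $kB=\{kn:n\in B\}$. True second-order arithmetic reduces to the truth of these sentences, as we now check. For a classical result of this kind, see [15].

Singletons are definable from inclusion. So we have monadic second-order logic with the constant $1$, doubling and tripling. In this logic, reachability along any definable relation is definable.

Represent the number $a$ by $2^a$, so that doubling is the successor function. Represent the pair $(a,b)$ by $z=2^a3^b$. Both coordinates are definable:

- $2^a$ is the unique power of $2$ from which $z$ is reached by tripling;
- $3^b$ is the unique power of $3$ from which $z$ is reached by doubling, and $2^b$ is the unique power of $2$ reached from $3^b$ by steps $3n\mapsto2n$.

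We can therefore quantify over binary relations on the represented numbers. Now $a+b=c$ iff $(b,c)$ belongs to every relation that contains $(0,a)$ and is closed under $(i,j)\mapsto(i+1,j+1)$. Multiplication is defined likewise, using $(0,0)$ and $(i,j)\mapsto(i+1,j+a)$.

Fix a sentence $\theta$ of this monadic language. We may assume that it is prenex, with variables $B_1,\dots,B_l$ quantified once each, where $l\ge2$. By adding equal copies of variables, we may also assume that no atomic formula contains the same variable twice.

*Step 2: registers.* Choose descriptions $Z,F,P_1,Q_1,\dots,P_l,Q_l$ of pairwise distinct valuations. From now on, consider only points satisfying $Z\wedge\Diamond_1F$. Let $g_r$ announce
$$(P_r\to\Diamond_2Q_r)\wedge(Q_r\to\Diamond_1P_r),$$
and put
$$\lambda_r=\Diamond_1(P_r\wedge\neg\Diamond_2Q_r),\qquad B_r(x)=\{n:g_r^n(x)\vDash\lambda_r\}.$$

The map $B_r$ is continuous, and $B_r(g_r(x))$ is the left shift of $B_r(x)$. The set $B_r(x)$ depends only on the submodel formed by the actual world and the $P_r$- and $Q_r$-worlds. So it is unaffected by $g_s$ for $s\ne r$, and by the deletion of $F$-worlds.

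Let $Y_r(x)\subseteq2^{\mathbb N}$ be the limit set of $B_r(x)$ under the shift. By continuity we obtain the following.

> (∗) As $y$ ranges over $\omega_{g_r}(x)$, the set $B_r(y)$ ranges over exactly $Y_r(x)$. Every such $y$ satisfies $Z\wedge\Diamond_1F$ and has $B_s(y)=B_s(x)$ for $s\ne r$.

*Step 3: comparing registers.* For $r\ne s$, let $h$ first announce $F\to(\lambda_r\to\lambda_s)$, then apply $g_r$ once, and then apply $g_s$ exactly $k$ times. All these announcements are true at $Z$-worlds. Two successive truthful announcements equal the announcement of one basic formula, obtained by relativization. So on points satisfying $Z$, we may replace $h$ by a single announcement.

After $n$ applications of $h$, the $r$th register has been shifted $n$ times and the $s$th register $kn$ times. The $F$-worlds in the actual $1$-class agree with the actual world on $\lambda_r$ and $\lambda_s$. The next application therefore deletes all of them if $n\in B_r(x)$ and $kn\notin B_s(x)$, and deletes none of them otherwise. Deleted worlds never return. Hence
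$$\mathrm{Inc}_k(r,s):=[\omega_h]\Diamond_1F\quad\text{holds at }x\iff kB_r(x)\subseteq B_s(x).$$
Also, $\langle g_r\rangle\lambda_r$ holds at $x$ iff $1\in B_r(x)$.

*Step 4: forcing the quantifiers to be full.* Let $\mathrm{Full}$ be the conjunction, over all $r\ne s$ and both signs, of
$$[\omega_{g_r}]\langle\omega_{g_s}\rangle\Big(\pm\lambda_s\wedge\langle g_s\rangle\big(\mathrm{Inc}_1(r,s)\wedge\mathrm{Inc}_1(s,r)\big)\Big).$$
By (∗), it says that prefixing either bit to a member of $Y_r(x)$ gives a member of $Y_s(x)$.

The sets $Y_r(x)$ are non-empty. If $\mathrm{Full}$ holds, induction on length shows that every finite word begins some member of each $Y_r(x)$. As these sets are closed, $\mathrm{Full}$ holds iff $Y_r(x)=2^{\mathbb N}$ for all $r$.

The formula $Z\wedge\Diamond_1F\wedge\mathrm{Full}$ is satisfiable. Choose $D\subseteq\mathbb N$ whose characteristic sequence contains every finite word. Take an actual $Z$-world with an $F$-world in its $1$-class. For every $r$ and every $n\in D$, add a path
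$$w_1\sim_2w_2\sim_1w_3\sim_2\cdots$$
of $n+1$ worlds, with $w_1$ in the actual $1$-class. Its odd worlds satisfy $P_r$ and its even worlds satisfy $Q_r$.

The announcement $g_r$ deletes exactly the last world of each $r$-path, and $\lambda_r$ says that some $r$-path has exactly one world. So $B_r=D$, and $Y_r=2^{\mathbb N}$. (Arbitrary binary sequences were realized by iterated announcements in [2]; see also [18].)

Finally, form $\theta'$ from $\theta$ by replacing $\exists B_r$ with $\langle\omega_{g_r}\rangle$, $\forall B_r$ with $[\omega_{g_r}]$, and atomic formulas as in Step 3. By (∗), each register is unchanged until its own quantifier is reached, and keeps its chosen value under the later quantifiers. So at every point satisfying $Z\wedge\Diamond_1F\wedge\mathrm{Full}$, the formula $\theta'$ has the truth value of $\theta$. Since such a point exists,
$$\theta\text{ is true}\iff(Z\wedge\Diamond_1F\wedge\mathrm{Full})\to\theta'\text{ is valid}.\qquad∎$$

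Validity for iterated announcements with the star is $\Pi^1_1$-complete [13]. With limit sets, it lies at no level of the analytical hierarchy.

Moreover, each instance of the last equivalence is provable in ZFC, and "every real is constructible" is a sentence of second-order arithmetic. So there is a formula about limit sets of public announcements that is valid in Gödel's $L$ and ceases to be valid when a Cohen real is added.

Modal preconditions are essential for these lower bounds. Call an action model **Boolean** if its preconditions contain no modalities. The next observation is close to the convergence theorem of Sadzik [17] and the decidability of propositional epistemic planning [19].

**Proposition 4.** *A finitary dynamic formula whose action models are all Boolean is effectively equivalent to a basic formula. Validity of such formulas is decidable.*

*Proof.* For Boolean $f$, the translation of Lemma 1 does not increase modal depth. So $f$ induces a computable map on the finite set of $k$-types. Let $\varphi$ have depth $k$. Then $\langle f^*\rangle\varphi$ holds at $x$ iff the orbit of the $k$-type of $x$ contains a type implying $\varphi$. Likewise, $\langle\omega_f\rangle\varphi$ holds iff the cycle that this orbit enters contains such a type. Both conditions are computable disjunctions of $k$-types. Eliminate the operators from the inside out. ∎

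In particular, the Boolean case of the emulation lemma in [11] cannot hold in a form where a basic formula signals halting.

## 7 Discussion and Further Questions

Theorems 1 and 2 show that the Stone topology describes iterated update exactly. A single update is continuous, a star adds a number quantifier, and a limit operator adds a set quantifier. Up to encoding and decoding, iteration obeys no further restriction. Theorem 3 shows that the logic of limit sets has no effective complete axiomatization, while Proposition 4 gives a decidable fragment.

The assumptions behind Theorem 2 cannot simply be removed. With one agent, the modal space of S5 is finite.

Over the logic K, the points of height at most $h$ form a finite set that every update maps into itself. Finitary formulas are therefore decidable on finite trees, and they miss some $\Sigma^0_1$ sets.

Without postconditions, updates preserve the clopen set on which all atoms hold at all worlds within distance $k$. A dynamic formula whose basic subformulas have depth at most $k$ is constant on that set. So not even common knowledge of the atoms is definable in $\mathcal L^*$ or $\mathcal L^\omega$.

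Several questions remain. We have not determined which sets are definable without postconditions. Nor have we determined whether part 2 of Theorem 3 holds for a fixed set of atoms, or for announcements of modal depth one. Finally, Theorem 1 describes limit sets after decoding. It does not classify the action of $f$ on $\omega_f(x)$ up to conjugacy.
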